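# Relaxing the projection can destroy the last-iterate rate of a self-adaptive method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham and Vu proposed an inertial viscosity method for the split feasibility problem in Hilbert spaces. It adds a term $e_k>0$ to the denominator of a self-adaptive step size and replaces the projection $P_C$ by $(1-\eta)I+\eta P_C$. We determine how this replacement affects the dimension-free worst-case residual of the last iterate, for data in a fixed, sufficiently large ball. We assume a constant step factor $\rho\in(0,2)$, slowly decreasing viscosity weights such as $\alpha_k=1/(k+1)$, inertial terms of size $O(\alpha_k)$, and $e_k\asymp\alpha_k^b$. For $1<b<2$, the exact projection gives a polynomial rate, whereas every fixed $\eta\in(0,1)$ gives no rate at all. More generally, for $b>1$ and relaxations bounded away from zero with $1-\eta_k\asymp\alpha_k^c$, we find the exact convergence exponent as a function of $b$, $c$ and $\rho$. For $|b|<1$, relaxation does not affect the order of convergence.

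**Keywords:** Split feasibility problem; Relaxed projection; Self-adaptive step size; Last iterate; Lower bound

## 1. Introduction

Consider a bounded linear operator $F:H_0\to H_1$ between real Hilbert spaces and nonempty closed convex sets $C\subset H_0$, $Q\subset H_1$. The *split feasibility problem* of Censor and Elfving [1] asks for a point of

$$\Omega=\{u\in C: Fu\in Q\}.\tag{SFP}$$

Byrne's CQ-algorithm [2] alternates a gradient step with the projection $P_C$, and its step size depends on $\|F\|$. López et al. [3] avoided this dependence with a step size of Polyak type [4]. Later authors, for instance [5], added a positive term to its denominator:

$$\gamma_k=\rho\,\frac{\|(I-P_Q)Fw^k\|^2}{\|F^*(I-P_Q)Fw^k\|^2+e_k}.\tag{$\gamma$}$$

Pham and Vu [6] combine $(\gamma)$ with inertia, viscosity weights $\alpha_k$, and the relaxed projection $(1-\eta)I+\eta P_C$, where $0<\eta<1$. They state a strong convergence theorem and report a numerical speed-up, but give no rate.

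The available rate results do not cover this method. Those of [7] concern a fixed nonexpansive map, and those of [8] require regularity. The tight bounds for the Polyak step in [9] are for unconstrained problems and, without strong convexity, for the best iterate. The safeguard in [10] stays bounded away from zero. The closest work we know is that of Zamani and Glineur [11], who give a nonsmooth example on which the last iterate of Polyak's method has error of order $N^{-1/4}$.

In this paper we show that the relaxation parameter can decide whether a rate exists. Let $e_k\asymp\alpha_k^b$ and allow $\eta=\eta_k$ to vary. Under Assumption 3.1 below, and for a sufficiently large bound on the data, we prove the following.

- If $b>1$ and $\eta<1$ is fixed, the worst-case residual does not tend to zero. This holds even when $C$ is a hyperplane, $Q$ is a polytope and $F^*F=I$ (Theorem 3.1).
- If $b>1$ and $1-\eta_k\asymp\alpha_k^c$, the exact exponent of $\alpha_N$ in the worst-case residual is
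$$\sigma=\min\left\{\frac{2-\rho}{\rho}\Big(c-\frac{b-1}{2}\Big)_+,\ \frac{(2-\rho)(2-b)_+}{2(2+\rho)}\right\},\tag{$\sigma$}$$
where $c=\infty$ stands for the exact projection (Theorem 3.2).
- If $|b|<1$, the order is $\alpha_N^{(1+b)/4}$ whatever the relaxation (Theorem 3.3). So the threshold $1$ in the first statement cannot be lowered.

Our upper bounds compare the iterates with points that are not solutions, an idea familiar from last-iterate analyses such as [12]. Our lower bounds prescribe a trajectory and then fit a problem to it, as in performance estimation [13]. The slow climb in Lemma 3.6 is in the spirit of the examples in [11], [12]. The main new ingredient is Lemma 3.5, in which the residual climbs much faster because the earlier points of small residual have been left outside $C$.

## 2. Preliminaries

**Lemma 2.1** (see [14]). *Let $C$ be a nonempty closed convex subset of a real Hilbert space.*

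(i) *A point $y\in C$ equals $P_Cx$ if and only if $\langle x-y,p-y\rangle\le0$ for all $p\in C$.*

(ii) *If $p\in C$ and $\eta\in[0,1]$, then $\|(1-\eta)x+\eta P_Cx-p\|^2\le\|x-p\|^2-\eta\operatorname{dist}(x,C)^2$.*

(iii) *The function $\operatorname{dist}(\cdot,C)$ is convex and $1$-Lipschitz. Its gradient at $x\notin C$ is $(x-P_Cx)/\operatorname{dist}(x,C)$.*

We write $t_+=\max\{t,0\}$, and $s\asymp t$ when $s=O(t)$ and $t=O(s)$. The proofs involve a small parameter $\alpha$. All asymptotic statements refer to $\alpha\to0$ and are uniform in the indices, and we put $\alpha^\infty=0$.

For $t\ge0$ and $\varepsilon\in(0,1)$, we write

$$s\prec_\varepsilon t\quad\text{if}\quad s\le(1-\varepsilon)t-\varepsilon .$$

We write $s\prec t$ if this holds with $\varepsilon$ independent of $\alpha$ and of the indices. The relation $s\prec t$ is preserved when $t$ increases, and when $s-1$ is replaced by $(1+o(1))(s-1)+o(1)$.

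## 3. Main Results

Let $f:H_0\to H_0$ be a contraction with a fixed coefficient $\tau\in[0,1)$. We study the following algorithm, which is that of [6] when $\eta_k\equiv\eta<1$.

**Algorithm 1.** Given $x^0,x^1\in H_0$, perform these steps for $k=1,2,\dots$

**Step 1.** $w^k=x^k+\theta_k(x^k-x^{k-1})$.

**Step 2.** $y^k=w^k-\gamma_kF^*(I-P_Q)Fw^k$, with $\gamma_k$ as in $(\gamma)$.

**Step 3.** $z^k=(1-\eta_k)y^k+\eta_kP_Cy^k$.

**Step 4.** $x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)z^k$.

**Assumption 3.1.** The following conditions hold throughout this section.

(A1) $\rho\in(0,2)$ and $\eta_k\in[\eta_0,1]$ for some $\eta_0>0$.

(A2) $\{\alpha_k\}\subset(0,1)$ is nonincreasing, tends to $0$, and satisfies $1/\alpha_{k+1}-1/\alpha_k\le A$ for some $A>0$.

(A3) $\theta_k\in[0,1)$ is a given function of $x^0,\dots,x^k$, with $\theta_k\|x^k-x^{k-1}\|\le M_1\alpha_k$ for some $M_1>0$.

(A4) $e_k\asymp\alpha_k^b$ for some $b\in\mathbb R$.

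Condition (A2) covers $\alpha_k=(k+k_0)^{-a}$ with $k_0>0$ and $0<a\le1$. Condition (A3) covers the rule in [6, Remark 3.1].

Put $h(x)=\operatorname{dist}(Fx,Q)$ and $\operatorname{res}(x)=\max\{\operatorname{dist}(x,C),h(x)\}$. The *worst-case residual* $\mathcal E_N(R)$ is the supremum of $\operatorname{res}(x^k)$ over all $k\ge N$ and all spaces and data such that

$$\|F\|\le1,\qquad \|x^0-u\|,\ \|x^1-u\|,\ \|f(u)-u\|\le R\quad\text{for some }u\in\Omega .$$

The parameters and the inertial rule are fixed in this supremum. Our lower bounds therefore hold for each inertial rule separately.

We begin with the upper bounds. For $\ell\ge0$, let $D(x,\ell)$ be the distance from $x$ to $\{p\in C:h(p)\le\ell\}$. It is $1$-Lipschitz in $x$, convex and nonincreasing in $\ell$, and $\operatorname{res}(x)\le\ell+D(x,\ell)$. Write

$$D_k(\ell)=D(y^k,\ell),\quad h_k=h(w^k),\quad r_k=\operatorname{dist}(y^k,C),\quad \bar r_k=\operatorname{dist}(w^k,C).$$

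Let $g^k=F^*(I-P_Q)Fw^k$ and $\tilde\rho_k=\rho\|g^k\|^2/(\|g^k\|^2+e_k)$. Since $\|g^k\|\le h_k$,

$$\frac{\rho h_k^2}{h_k^2+e_k}\le\gamma_k\le\frac{\rho h_k^2}{e_k},\qquad \tilde\rho_k\le\rho\min\Big\{1,\frac{h_k^2}{e_k}\Big\},\qquad\|y^k-w^k\|\le\frac{h_k^2}{\sqrt{e_k}}.\tag{1}$$

Comparison with the point $P_Cw^k$ gives

$$D(w^k,\ell)\le\bar r_k,\qquad D_k(\ell)\le\bar r_k+h_k^2/\sqrt{e_k}\qquad\text{for }\ell\ge h_k+\bar r_k.\tag{2}$$

**Lemma 3.1.** *Fix $R$. For large $N$, put $\alpha=\alpha_N$ and $W=\{k:N-1/(4A\alpha)\le k\le N\}$. There is a constant $K$, independent of $N$ and of the problem, such that $D_k\le K$ for all $k$. Moreover, for $k\in W$ and $\ell\ge0$,*

$$\operatorname{res}(x^{k+1}),\,h_{k+1}\le\ell+D_k(\ell)+K\alpha,\qquad \bar r_k\le(1-\eta_{k-1})r_{k-1}+K\alpha,\tag{3}$$

$$D_k(\ell)^2\le(D_{k-1}(\ell)+K\alpha)^2-\eta_0r_{k-1}^2-\gamma_kh_k\big((2-\tilde\rho_k)h_k-2\ell\big).\tag{4}$$

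*If also $0\le\ell_-<\ell<\ell_+$ and $h_k+\bar r_k\le\ell_+$, then*

$$D_k(\ell)\le\frac{\ell_+-\ell}{\ell_+-\ell_-}D_{k-1}(\ell_-)+\bar r_k+\frac{h_k^2}{\sqrt{e_k}}+K\alpha.\tag{5}$$

*Finally, some $j\in W$ satisfies $\bar r_j=O(\alpha^{1/2})$ and $h_j=O(\alpha^{1/2}+\alpha^{(1+b)/4})$.*

*Proof.* Let $p\in C$ and $h(p)\le\ell$. Lemma 2.1(iii) gives $\langle g^k,w^k-p\rangle\ge h_k(h_k-\ell)$. Together with Lemma 2.1(ii), this yields

$$\|z^k-p\|^2+\eta_0r_k^2\le\|y^k-p\|^2\le\|w^k-p\|^2-\gamma_kh_k\big((2-\tilde\rho_k)h_k-2\ell\big).\tag{6}$$

Taking $p=u$ and $\ell=0$, we get

$$\|x^{k+1}-u\|\le(1-(1-\tau)\alpha_k)\|x^k-u\|+\alpha_k(R+M_1).$$

Hence all the iterates and the points $f(x^k)$ stay within a uniform distance of $u$. Both $x^{k+1}$ and $w^{k+1}$ are then within $O(\alpha_k)$ of $z^k$. By (A2), every $k\in W$ satisfies $k\ge2$ and $\alpha\le\alpha_k\le\alpha_{k-1}\le2\alpha$. Now (3) and (4) follow from (6) and Step 3. Inequality (5) follows from (1), (2), (6) and the convexity of $D(w^k,\cdot)$.

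Summing (4) with $\ell=0$ over $W$, we find $j\in W$ with $r_{j-1}^2+\gamma_jh_j^2=O(\alpha)$. The last assertion follows from (1) and (3). ∎

From now on, put

$$q=\frac{2-\rho}{\rho},\qquad\beta_*=\min\Big\{\Big(c-\frac{b-1}2\Big)_+,\frac{(1-b/2)_+}{2+q}\Big\},\qquad\text{so that }\sigma=q\beta_*.$$

**Lemma 3.2.** *Let $b>1$ and $1-\eta_k=O(\alpha_k^c)$, where $c\in[0,\infty]$. If $0<\beta<\beta_*$ and $0<\bar q<q$, then $\mathcal E_N(R)=O(\alpha_N^{\beta\bar q})$ for every $R$.*

*Proof.* Choose $K_1,K_2$ with $2/(2-\rho)=1+1/q<K_1<K_2<1+1/\bar q$. The function $\chi\mapsto\chi^{-\bar q}(K_2-1)/(K_2-\chi)$ equals $1$ at $\chi=1$ and has positive derivative there. Fix $\chi\in(0,1)$ at which its value $\vartheta$ is less than $1$. For a large constant $\Lambda$, set

$$\ell_0=\Lambda\alpha^{1/2},\qquad\ell_*=\alpha^{1/2-\beta},\qquad\Phi(\ell)=K(\ell_0/\ell)^{\bar q}.$$

Since $(2+q)\beta<1-b/2$ and $b>1$,

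$$\alpha+\ell_*+\ell_*^2\alpha^{-b/2}=o(\Phi(\ell_*)).\tag{7}$$

We show by induction that $D_k\le\Phi$ on $(0,\ell_*]$ for $j\le k\le N$, with $j$ from Lemma 3.1. Only $\ell\in[\ell_0,\ell_*]$ needs attention. For $k=j$, use (2) and (7). For $k>j$ we have $(D_{k-1}(\ell)+K\alpha)^2\le\Phi(\ell)^2+3K^2\alpha$, and there are three cases.

**Case 1.** $h_k\ge K_1\ell$. Then $\gamma_k\ge\rho/2$, so the last term subtracted in (4) is at least $\frac\rho2(2-\rho-2/K_1)\Lambda^2\alpha$. This exceeds $3K^2\alpha$ for large $\Lambda$.

**Case 2.** $h_k<K_1\ell$ and $\bar r_k\le(K_2-K_1)\ell$. Apply (5) with $\ell_-=\chi\ell$ and $\ell_+=K_2\ell$. By (7),

$$D_k(\ell)\le\vartheta\Phi(\ell)+o(\Phi(\ell_*))\le\Phi(\ell).$$

**Case 3.** $h_k<K_1\ell$ and $\bar r_k>(K_2-K_1)\ell$. By (3), $(1-\eta_{k-1})r_{k-1}\ge(K_2-K_1)\ell/2$. In particular $c<\infty$, and $\eta_0r_{k-1}^2\ge6K^2\alpha$ for large $\Lambda$. Furthermore,

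$$2\gamma_kh_k\ell=O(\ell^4\alpha^{-b})=O\big(r_{k-1}^2\alpha^{2c+1-2\beta-b}\big)=o(r_{k-1}^2).$$

So (4) again gives $D_k(\ell)\le\Phi(\ell)$.

By (3) with $\ell=\ell_*$, we obtain $\operatorname{res}(x^{N+1})=O(\alpha_N^{\beta\bar q})$. The assertion follows from (A2). ∎

We turn to the lower bounds. The next lemma fits a set $Q$ to prescribed steps.

**Lemma 3.3.** *Let $H_1=H_0\times\mathbb R$, $Fx=(x,0)$, $\varepsilon\in(0,1)$ and $\kappa=\rho\varepsilon/12$. Take $u\in H_0$ and finitely many points $w^k$, vectors $d^k$ and numbers $h_k>0$. Put $\varphi^k(x)=1+\rho\langle d^k,x-w^k\rangle/\|d^k\|^2$. Suppose that*

$$\varphi^k(w^i)\prec_\varepsilon h_i/h_k\quad(i\ne k),\qquad\varphi^k(u)\prec_\varepsilon0,\tag{8}$$

$$h_k\le\kappa\|d^k\|,\qquad\sqrt{e_k}\,\|d^k\|\le\kappa h_k^2.\tag{9}$$

*Then there is a polytope $Q\ni Fu$ for which Step 2 maps each $w^k$ to $w^k-d^k$. Its vertices are among $Fu$ and points whose $H_0$-components are $w^k-c_kd^k$, with $0\le c_k\le1/18$.*

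*Proof.* Let $t_k$ be the larger root of $t(1-t)=e_k\|d^k\|^2/(\rho^2h_k^4)$. By (9) it exists, and $1-t_k\le\varepsilon/2\le\varepsilon t_k$. Define

$$a^k=\frac{t_k\rho h_k}{\|d^k\|^2}d^k,\qquad v^k=\Big(a^k,\sqrt{1-\|a^k\|^2}\Big),\qquad\pi^k=Fw^k-h_kv^k.$$

Let $Q$ be the convex hull of $Fu$ and the points $\pi^k$. Since $\|a^k\|\le2\kappa$, we have $\langle v^k,v^i\rangle\ge1-8\kappa^2\ge1-\varepsilon$. By (8), for $i\ne k$,

$$\langle v^k,\pi^i-\pi^k\rangle=h_k\big(1-t_k+t_k\varphi^k(w^i)\big)-h_i\langle v^k,v^i\rangle\le0.$$

Likewise $\langle v^k,Fu-\pi^k\rangle=h_k(1-t_k+t_k\varphi^k(u))\le0$. Lemma 2.1(i) shows that $P_QFw^k=\pi^k$. Thus $g^k=h_ka^k$, and the equation for $t_k$ gives $\gamma_kg^k=d^k$. Finally, $c_k=t_k\rho h_k^2/\|d^k\|^2\le2\kappa^2\le1/18$. ∎

We first design the end of a bad run without inertia or anchor.

**Definition 3.1.** Let $\mathbf n$ be a unit vector in $E=\ell^2$, and let numbers

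$$\lambda_j\in\big[\alpha^c/\log(1/\alpha),\,1-\eta_0\big],\qquad j\ge0,\tag{10}$$

be given. A *pattern* consists of points $p_0=0,p_1,\dots,p_n$ and $u\perp\mathbf n$ in $E$, together with steps $d_j\neq0$ and levels $L_j\ge L_0=1$ for $0\le j<n$. With $\phi_j(x)=1+\rho\langle d_j,x-p_j\rangle/\|d_j\|^2$, we require:

(P1) $p_{j+1}$ is obtained from $p_j-d_j$ by multiplying its $\mathbf n$-component by $\lambda_j$.

(P2) $\phi_j(p_i)\prec L_i/L_j$ for distinct $i,j<n$, and $\phi_j(u)\prec0$ for $j<n$.

(P3) $\|u\|=O(1)$, and some unit vector $\mathbf t$ orthogonal to $\mathbf n,u,p_0,\dots,p_{n-1}$ satisfies $\langle\mathbf t,p_n\rangle\ge\|d_{n-1}\|/3$.

A statement that patterns exist means that they exist for all small $\alpha$ and all sequences (10), with uniform constants.

Conditions (P1) and (P2) imply $\|p_{j+1}-u\|^2\le\|p_j-u\|^2-q\|d_j\|^2$. Therefore

$$\|p_j\|\le2\|u\|,\qquad q\sum_j\|d_j\|^2\le\|u\|^2.\tag{11}$$

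**Lemma 3.4.** *Let $b>1$ and $\alpha_k^c=O(1-\eta_k)$, where $c\in[0,\infty]$. Suppose that, for some $\delta>0$ and $\sigma'\ge0$, there exist patterns with $\|d_{n-1}\|\asymp\alpha^{\sigma'}$ and*

$$\alpha^{1/2-\delta}L_j\le\|d_j\|\le\alpha^{1-b/2+\delta}L_j^2.\tag{12}$$

*Then there are $R,c_0>0$ such that $\mathcal E_N(R)\ge c_0\alpha_N^{\sigma'}$ for all large $N$. In the examples, $C$ is a hyperplane, $Q$ is a polytope, $F^*F=I$ and $f$ is constant.*

*Proof.* Scaling the data by $R_0$ and $e_k$ by $R_0^2$, with the same values $\theta_k$, scales a run by $R_0$. We may therefore assume

$$e_k\le\mu\alpha_k^b,\qquad\|w^k-x^k\|\le\mu\alpha_k,$$

where $\mu\le1/4$ is as small as we wish, provided it does not depend on $N$.

Let $H_0$ be the orthogonal sum of $E$ and a space with orthonormal basis $\mathbf a,\mathbf g_1,\mathbf g_2,\dots$ Take $C=\mathbf n^\perp$, $f\equiv\mathbf a$, and $F$ as in Lemma 3.3. Fix an integer $m\ge2$ with $2m/(2m-1)<\min\{b,1+\delta\}$, and put $\alpha=4^{-m}\alpha_N$. We prescribe the steps $d^k=w^k-y^k$ and then verify (8) and (9).

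*(a) The waiting phase.* Let $s_1>0$ be a small constant and $x^0=x^1=\mathbf a+s_1\mathbf g_1$. Write $w^k=\xi_k\mathbf a+\tilde w^k$ with $\tilde w^k\perp\mathbf a$, and set $\xi_0=1$. Define

$$s_{k+1}=s_1\xi_k^m,\qquad\tilde d^k=\tilde w^k-\frac{s_{k+1}}{1-\alpha_k}\mathbf g_{k+1},\qquad d^k=\zeta_k\mathbf a+\tilde d^k,$$

where $\zeta_k$ is the smaller root of

$$\frac{\rho\zeta}{\zeta^2+\|\tilde d^k\|^2}=\frac m{\xi_k}.\tag{13}$$

Then $x^k\in\mathbb R\mathbf a+s_k\mathbf g_k$, and

$$\big|\xi_{k+1}-\alpha_k-(1-\alpha_k)(\xi_k-\zeta_k)\big|\le\alpha_k/4.\tag{14}$$

We claim that, if $s_1$ and then $\mu$ are small, the construction is well defined and

$$\underline\xi_k:=\tfrac12\alpha_k^{1/(2m-1)}\le\xi_k\le2,\qquad\tfrac14\le\xi_k/\xi_{k-1}\le4.\tag{15}$$

This is clear for $k=1$. Suppose it holds up to $k$. Then $s_k\ge2^{-m}s_1\alpha_k$, so $s_k\le\|\tilde w^k\|\le2s_k$ for small $\mu$. Hence $\|\tilde d^k\|\asymp s_k\asymp s_{k+1}$, with constants depending only on $m$ and $\alpha_1$. For small $s_1$, equation (13) therefore has real roots, $\zeta_k\le\|\tilde d^k\|$, and

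$$s_1^2\xi_k^{2m-1}\le\zeta_k\le K's_1^2\xi_k^{2m-1},\qquad K'=K'(m,\rho,\alpha_1).$$

Take $s_1$ so small that $\psi(\xi)=\xi-K's_1^2\xi^{2m-1}$ has derivative at least $3/4$ on $[0,2]$. Then $\xi_k-\zeta_k\ge\psi(\xi_k)\ge\max\{\frac34\xi_k,\underline\xi_k-\alpha_k/4\}$. Now (14) gives

$$\max\{\tfrac38\xi_k,\underline\xi_k\}\le\xi_{k+1}\le\tfrac54\alpha_k+(1-\alpha_k)\xi_k\le\min\{2,4\xi_k\}.$$

This proves (15).

We use these steps for $k<T$, where $T$ is the first index with $\xi_T^{2m-1}\le\alpha$. If $k<T$ and $\alpha_k\le s_1^2\alpha/8$, then (14) gives $\xi_{k+1}\le\xi_k-s_1^2\alpha/2$. There are only $O(1/\alpha)$ such steps. Hence $T$ is finite and, by (A2), $1/\alpha_T=O(1/\alpha)$. On the other hand, (15) gives $\alpha_T\le\alpha_N/2$. Consequently,

$$T>N,\qquad\xi_T\asymp\alpha^{1/(2m-1)},\qquad\alpha_{T+j}\asymp\alpha\quad(0\le j\le1/\alpha).$$

*(b) The final phase.* Put $\lambda_j=(1-\alpha_{T+j})(1-\eta_{T+j})$ for $j\le1/\alpha$, and keep $\lambda_j$ constant afterwards. This sequence satisfies (10), so we may take a corresponding pattern. By (11) and (12), $n=o(1/\alpha)$. For $k=T+j$ with $0\le j<n$, prescribe

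$$x^{k+1}=\xi_T\mathbf a+p_{j+1},\qquad y^k=\frac{P_Cx^{k+1}-\alpha_k\mathbf a}{1-\alpha_k}+\langle p_j-d_j,\mathbf n\rangle\mathbf n.$$

By (P1), this agrees with Steps 3 and 4. Moreover,

$$d^T=d_0+\tilde w^T+O(\alpha),\qquad d^{T+j}=d_j+O(\alpha),\quad w^{T+j}=\xi_T\mathbf a+p_j+O(\alpha)\quad(j\ge1).\tag{16}$$

*(c) Verification of (8).* Let $x$ denote $u$ or one of the points $w^i$, $i\ne k$.

First let $k<T$. The only possible nonzero $\mathbf g$-coordinates of $w^i$ are a nonnegative one at $\mathbf g_i$ and a nonpositive one, of modulus at most $\mu\alpha_i$, at $\mathbf g_{i-1}$. Comparing signs, we see that $\langle\tilde d^k,x\rangle\le0$ unless $x=w^{k+2}$. In that case it is at most $\mu\alpha_ks_{k+1}/(1-\alpha_1)\le s_k^2/2$ for small $\mu$. Also $\langle\tilde d^k,w^k\rangle\ge s_k^2$ and $\|d^k\|\asymp s_k$. With $Y=\langle x,\mathbf a\rangle/\xi_k\ge0$, equation (13) gives

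$$\varphi^k(x)\le1+m(Y-1)-\varepsilon_0\le(1-3\varepsilon_1)Y^m-\varepsilon_1.\tag{17}$$

Here $\varepsilon_0>0$ and $\varepsilon_1\in(0,1/3)$ depend only on $m,\rho,\alpha_1$. Such an $\varepsilon_1$ exists because $(Y^m-1-m(Y-1)+\varepsilon_0)/(1+Y^m)$ has a positive infimum on $[0,\infty)$.

With $\kappa$ to be fixed below, define

$$h_k=\kappa s_1\xi_k^m\quad(k<T),\qquad h_{T+j}=(1-\varepsilon_1)\kappa s_1\xi_T^mL_j.$$

For $x=w^i$ we have $h_i/h_k\ge(1-\varepsilon_1-o(1))Y^m$, and for $x=u$ we have $Y=0$. So (17) yields (8) for $k<T$.

Now let $k=T+j$. Put $\hat x=p_{(i-T)_+}$ if $x=w^i$, and $\hat x=u$ if $x=u$. The vector $\tilde w^T$ involves only $\mathbf g_{T-1}$ and $\mathbf g_T$, and along these vectors all our points have coordinates $O(\alpha^{1/2})$. Thus (11) and (16) give

$$\langle d^k,x-w^k\rangle=\langle d_j,\hat x-p_j\rangle+O(\alpha),\qquad\|d^k\|^2=\|d_j\|^2+O(\alpha).$$

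Since $\alpha=o(\|d_j\|^2)$, it follows that $\varphi^k(x)-1=(1+o(1))(\phi_j(\hat x)-1)+o(1)$. For $i<T$ we also have $h_i/h_T\ge1/(1-\varepsilon_1)$. Hence (P2) gives (8), except when $k=T$ and $i<T$. In that case $\varphi^T(w^i)=1+o(1)\prec h_i/h_T$.

We have obtained (8) with $\varepsilon$ independent of $\kappa$, $\mu$ and $N$. Fix $\kappa=\rho\varepsilon/12$.

*(d) Verification of (9).* For $k<T$, we have $h_k=\kappa s_{k+1}\le\kappa\|d^k\|$. Also $\|d^k\|=O(s_{k+1})$ and $s_{k+1}\ge2^{-m}s_1\alpha_k^{b/2}$. So the second inequality in (9) holds for small $\mu$. For $k=T+j$, we have $h_k\asymp\alpha^{m/(2m-1)}L_j$, and both inequalities follow from (12) for large $N$.

Lemma 3.3 now provides a polytope $Q$ for which $u\in\Omega$ and the prescribed sequence is the run of Algorithm 1. The vector $\mathbf t$ is orthogonal to $u$, to all $w^k$ with $k<T+n$, and to all the prescribed $d^k$ except the last. Therefore

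$$\operatorname{dist}(Fx^{T+n},Q)\ge\tfrac13\|d_{n-1}\|-\tfrac1{18}\|d^{T+n-1}\|\ge\tfrac14\|d_{n-1}\|.$$

The norms of $u$, $x^1$ and $\mathbf a$ are bounded independently of $N$, which completes the proof. ∎

The next construction uses the relaxation. Long steps leave the iterates at some distance from $C$. When the steps suddenly become short, the iterates move much closer to $C$. They can then be separated from their predecessors, and the level may jump by an arbitrary factor.

**Lemma 3.5.** *Let $\mu_1>0$, and suppose that $\mu_2<0$ or $\mu_1-\mu_2>c$. Then there exist patterns with $\|d_{n-1}\|\asymp1$ and*

$$\alpha^{\mu_1}L_j\le\|d_j\|\le\alpha^{\mu_2}L_j^2.$$

*Proof.* If $\mu_2<0$, take orthonormal $\mathbf t,\mathbf v\perp\mathbf n$, and put $n=1$, $p_1=-d_0=\mathbf t+\mathbf v$ and $u=4\mathbf v/\rho$. Then $\phi_0(u)=-1$, and all the requirements hold.

Now let $\mu_2\ge0$ and $\mu_1-\mu_2>c$. Fix an integer $J\ge1$ with $\mu_1/J<\mu_1-\mu_2-c$, and put

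$$\chi=\frac1{3J(1+60/\rho)},\qquad S=\alpha^{\mu_1},\qquad G=\frac{108\log(1/\alpha)}{\rho\eta_0\alpha^c},\qquad\Theta=\Big(\frac{\chi^{3J}}{GS}\Big)^{1/J}.$$

For small $\alpha$ we have $1<\Theta\le\alpha^{-\mu_1/J}$.

We divide the indices $1,\dots,n-1$ into $3J$ consecutive blocks and define numbers $s_j$ as follows. For $l=0,\dots,J-1$:

- the blocks $3l+1$, $3l+2$, $3l+3$ have level $L_j=\Theta^l$;
- in block $3l+1$, $s_j=S\Theta^l$;
- in the other two blocks, $s_j=\min\{2s_{j-1},GS\Theta^{l+1}\}$.

Block $\iota$ ends as soon as the sum $\Sigma_\iota$ of its numbers $s_j^2$ reaches $4\chi^{2\iota}$. Since $s_j\le\chi^{3J}$, we have $\Sigma_\iota\le5\chi^{2\iota}$. In block $3l+2$, the terms below the cap contribute at most $\frac43\chi^{6J}$. Thus the cap is reached there, and $s_j=GS\Theta^{l+1}$ throughout block $3l+3$. Put $s_n=s_{n-1}=\chi^{3J}$.

Call $j$ a *drop* if it ends one of the blocks $3,6,\dots,3J-3$. Then $s_{j+1}=s_j/G$. At all other indices, $s_j\le s_{j+1}\le2s_j$.

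Choose unit vectors $U_1,\dots,U_{3J}\perp\mathbf n$ with pairwise inner products $-1/(3J)$. They exist because this Gram matrix is positive definite. Their sum $U$ satisfies $\|U\|=1$ and $\langle U_\iota,U\rangle=1/(3J)$. Set

$$P_0=P_1=0,\qquad P_{j+1}=P_j+\frac{s_j^2}{\Sigma_\iota}\chi^\iota U_\iota\quad\text{for }j\text{ in block }\iota.$$

These points traverse a polygonal line with edges $\chi^\iota U_\iota$. Take orthonormal vectors $\mathbf v_0,\mathbf v_1,\dots$ orthogonal to $\mathbf n$ and to all $U_\iota$. Put $t_0=0$ and $t_j=\lambda_{j-1}s_j$. Define $p_0=0$, $u=\mathbf v_0+U$, and

$$p_j=S\mathbf v_0+P_j+s_j\mathbf v_j+\tfrac13t_j\mathbf n\qquad(1\le j\le n),$$

$$p_j-d_j=S\mathbf v_0+P_{j+1}+s_{j+1}\mathbf v_{j+1}+\tfrac13s_{j+1}\mathbf n\qquad(0\le j<n).$$

Then (P1) holds. Since $\|P_{j+1}-P_j\|\le s_j/4$, we have $s_j^2\le\|d_j\|^2\le6s_j^2$ for $j\ge1$. Also $S^2\le\|d_0\|^2\le3S^2$. Thus (P3) holds with $\mathbf t=\mathbf v_n$, and $\|d_{n-1}\|\asymp1$. Furthermore,

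$$SL_j\le\|d_j\|\le3GS\Theta L_j\le\alpha^{\mu_2}L_j^2.$$

It remains to check (P2). For $j=0$ and $i\ge1$, we have $\langle-d_0,p_i\rangle\ge S^2$ and $\langle-d_0,u\rangle=S$. Hence $\phi_0(p_i)\le1-\rho/3$ and $\phi_0(u)\le-1$.

Let $j\ge1$ lie in block $\iota$, and let $i\ne j$. We count $i=0$ as a member of block 1. Then

$$Z:=\frac{\langle-d_j,p_i-p_j\rangle}{s_j^2}\ge1+X+V,$$

where

$$X=\frac{\chi^\iota\langle U_\iota,P_i-P_j\rangle}{\Sigma_\iota},\qquad V=\frac{(s_{j+1}-t_j)(t_i-t_j)}{9s_j^2}.$$

The same inequality holds for $u$ in place of $p_i$, with $P_i$ replaced by $U$ and $t_i$ by $0$.

The edges are pairwise obtuse and their lengths decrease geometrically, so $\langle U_\iota,P_i-P_j\rangle\ge-\chi^\iota$. If $i$ lies at least two blocks before $j$, the whole edge $\iota-1$ contributes, and this inner product is at least $\chi^{\iota-1}/(3J)-\chi^\iota=60\chi^\iota/\rho$. The latter bound also holds with $U$ in place of $P_i$. Thus $X\ge-1/4$ always, and $X\ge12/\rho$ in these two situations.

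If $j$ is not a drop, then $\eta_0s_j\le s_{j+1}-t_j\le2s_j$, so

$$V\ge\frac{\eta_0t_i}{9s_j}-\frac29.$$

If $j$ is a drop, then $|s_{j+1}-t_j|\le s_j$ and $t_i/s_j\le L_i/L_j$. So $V\ge-\frac19\max\{1,L_i/L_j\}$, and $V\ge-\frac19$ at the point $u$.

**Case 1.** The point is $u$, or it is $p_i$ with $L_i<L_j$. Either $X\ge12/\rho$, or $i$ and $j$ lie in blocks $3l$ and $3l+1$ respectively. In the latter situation $j$ is not a drop and $t_i=\lambda_{i-1}Gs_j$, so $\eta_0t_i/(9s_j)\ge12/\rho$ by (10). Either way $Z\ge12/\rho$, and the value of $\phi_j$ is at most $-1$.

**Case 2.** The point is $p_i$ with $Y=L_i/L_j\ge1$. Then $Z\ge\frac12-\frac19(Y-1)$. Hence

$$\phi_j(p_i)\le1-\frac\rho{12}+\frac29(Y-1)\prec Y.$$

This proves (P2). ∎

When $1-\eta_k$ is very small, this mechanism works only above a certain level. We reach that level by a slow climb inside $C$.

**Lemma 3.6.** *Let $b>1$ and $c\in[0,\infty]$. For every $\sigma'>\sigma$ sufficiently close to $\sigma$, there exist $\delta>0$ and patterns satisfying (12) with $\|d_{n-1}\|\asymp\alpha^{\sigma'}$.*

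*Proof.* We have $\beta_*+\sigma\le(2-b)_+/(2+\rho)<1/2$. So we can choose $\beta>\beta_*$ and $\bar q>q$ with $\beta\bar q<\sigma'$ and $\beta+\sigma'<1/2$. For small $\delta\in(0,(b-1)/4)$, the numbers

$$\mu_1=\tfrac12-\beta-\sigma'-2\delta,\qquad\mu_2=1-\tfrac b2-2\beta-\sigma'+\delta$$

satisfy the hypothesis of Lemma 3.5. Indeed, $\mu_1>0$. If the first term attains the minimum defining $\beta_*$, then $\mu_1-\mu_2>c$. If the second does, then $\mu_2<0$.

*(a) The climb.* Put $S=\alpha^{1/2-\delta}$ and $M=(\bar q+1)/2$. Then $\rho M>1$, so $M>1/2$. Take mutually orthonormal vectors $\mathbf m_j,\mathbf v_j\perp\mathbf n$. Take $B_0$ orthogonal to all of them and to $\mathbf n$, with $M\|B_0\|^2=\log(1/\alpha)$. Starting from $P_0=0$ and $L_0=1$, define

$$z_j=MS^2\|B_j\|^2,\qquad s_j=SL_j,\qquad\Delta_j=s_j(\mathbf m_j-MSB_j),$$

$$P_{j+1}=P_j+\Delta_j,\qquad B_{j+1}=B_j+\frac{2z_j}S\mathbf m_j,\qquad L_{j+1}=(1+z_j)L_j.$$

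Stop at the first index $n_1$ with $L:=L_{n_1}\ge\alpha^{-\beta}$.

We have $z_{j+1}=(1+4Mz_j)z_j$, so Bernoulli's inequality gives $z_j\le z_0L_j^{4M}$. Since $4M\beta<1-4\delta$, the numbers $z_j$ with $j\le n_1$ are bounded by a positive power of $\alpha$. It follows that

$$L=(1+o(1))\alpha^{-\beta},\qquad\sum z_j=O(\log(1/\alpha)),\qquad\sum z_j^2=o(1),\qquad\frac{\|B_j\|}{L_j}=o(\alpha^{-\sigma'}).\tag{18}$$

For $l>j$ we have $\langle B_l,\Delta_j\rangle=z_jL_j$. Therefore

$$1+\langle B_j,P_i\rangle=L_i,\qquad\langle\Delta_j,P_i-P_j\rangle=Ms_j^2(1-L_i/L_j)\qquad(i\le j).\tag{19}$$

Next,

$$\frac{L_l}{z_l}-\frac{L_{l+1}}{z_{l+1}}=\frac{(4M-1)L_l}{1+4Mz_l}\ge2ML_l,$$

so $\sum_{j<l<n_1}L_l\le L_j/(2Mz_j)$. Since $\langle\Delta_j,\Delta_l\rangle=-MS^2z_jL_jL_l$ for $l>j$, we obtain

$$\langle\Delta_j,P_i-P_j\rangle\ge s_j^2/2\qquad(i>j).\tag{20}$$

Let $\bar u=\sum_{j<n_1}u_j\mathbf m_j$, where $u_j=MS\prod_{l<j}(1+2Mz_l)$. By induction, $u_j=MS(1+\langle B_j,\bar u\rangle)$. Hence

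$$\langle\Delta_j,\bar u-P_j\rangle=Ms_j^2.\tag{21}$$

Moreover, $u_j^2\le M^2S^2(z_j/z_0)\exp(4M^2\sum z_l^2)$, so $\|\bar u\|=O(1)$ by (18).

Define $\nu>0$ by $1+3\nu^2=\rho M$. Put $p_j=P_j+\nu s_j\mathbf v_j$ for $j\le n_1$, and $d_j=p_j-p_{j+1}$ for $j<n_1$. Then $s_j^2\le\|d_j\|^2\le\rho Ms_j^2$, which gives (12) for these steps. From (19)–(21),

$$\phi_j(p_i)\le\frac{L_i}{L_j}-\frac{\nu^2}M\ \ (i<j),\qquad\phi_j(p_i)\le1-\frac1{2M}\ \ (i>j),\qquad\phi_j(\bar u)\le-\frac{\nu^2}M.\tag{22}$$

*(b) Attaching the second part.* Take a pattern from Lemma 3.5 for the sequence $\{\lambda_{n_1+j}\}$, and scale its points and steps by $\alpha^{\sigma'}$. Denote the result by $p'_j,d'_j,L'_j,u',\phi'_j$. Let $E'$ be the span of its vectors, $\mathbf n$ and $\mathbf t$. Let $E''$ be the span of $B_0$ and the vectors $\mathbf m_j,\mathbf v_j$ used in (a). Write $B=B_{n_1}$.

By (18), $\|u'\|\|B\|/L=o(1)$. After moving $E'$ by a linear isometry that fixes $\mathbf n$, we may thus assume that

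$$u'=-\frac{\|u'\|^2}LB+\omega\mathbf z,\qquad\omega=(1+o(1))\|u'\|.$$

Here $\mathbf z\perp E'',\mathbf n$ is a unit vector, and the orthogonal complement of $u'$ in $E'$ is orthogonal to $E''$ and $\mathbf z$. Consequently,

$$P_{E'}x=-\langle B,x\rangle u'/L\qquad(x\in E'').\tag{23}$$

Define

$$p_{n_1+j}=p_{n_1}+p'_j,\qquad d_{n_1+j}=d'_j,\qquad L_{n_1+j}=\Big(1-\frac1{6M}\Big)LL'_j,$$

$$u=\bar u+\frac{\|u'\|^2(1+\langle B,\bar u\rangle)}{\omega L}\mathbf z.$$

Then $\|u-\bar u\|=o(1)$ and $P_{E'}(u-p_{n_1})=u'$. Hence (P2) holds at $u$, and it holds within each of the two parts. Two kinds of mixed pairs remain.

For $j<n_1$, relations (11), (18) and (23) give

$$|\langle d_j,p'_i\rangle|\le2z_jL_j\|u'\|^2/L\le2Ms_j^2\big(\|B_j\|\|u'\|/L_j\big)^2=o(s_j^2).$$

By (22), $\phi_j(p_{n_1+i})\le1-1/(3M)\prec L_{n_1+i}/L_j$.

For $i<n_1$, put $Y=L_i/L\in(0,1]$. By (19) and (23), $P_{E'}(p_i-p_{n_1})=(1-Y)u'$. Hence

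$$\phi_{n_1+j}(p_i)=Y\phi'_j(0)+(1-Y)\phi'_j(u').$$

We have $\phi'_j(0)\prec L/L_{n_1+j}$. For $j\ge1$ this follows from (P2), and for $j=0$ from the factor $1-1/(6M)$. Also $\phi'_j(u')\prec0$. Taking the convex combination gives $\phi_{n_1+j}(p_i)\prec L_i/L_{n_1+j}$.

Thus (P2) holds. The choice of $\mu_1,\mu_2$ gives (12) for the second part. After translating all points by $-p_0$, conditions (P1) and (P3) hold as well. ∎

**Theorem 3.1.** *Suppose that Assumption 3.1 holds with $b>1$, and that $\alpha_k^c=O(1-\eta_k)$ for some $0\le c<(b-1)/2$. This includes every constant $\eta\in(0,1)$. Then there is $R$ such that*

$$\inf_N\mathcal E_N(R)>0.$$

*This remains true if $C$ is required to be a hyperplane, $Q$ a polytope, $F$ an isometric embedding and $f$ constant. If $b>2$, the condition on $1-\eta_k$ can be omitted.*

*Proof.* For small $\delta$, Lemma 3.5 applies with $\mu_1=1/2-\delta$ and $\mu_2=1-b/2+\delta$, because $\mu_1-\mu_2=(b-1)/2-2\delta>c$. If $b>2$, it applies with $c=\infty$, because $\mu_2<0$. Now use Lemma 3.4 with $\sigma'=0$, and note that $\mathcal E_N(R)$ is nonincreasing in $N$. ∎

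**Theorem 3.2.** *Suppose that Assumption 3.1 holds with $b>1$, and that $1-\eta_k\asymp\alpha_k^c$ with $c\in[0,\infty]$, where $c=\infty$ means $\eta_k\equiv1$. Let $\sigma$ be given by $(\sigma)$, and let $\varepsilon>0$.*

(i) *For every $R$, $\mathcal E_N(R)=O(\alpha_N^{\sigma-\varepsilon})$.*

(ii) *There is $R$, which may depend on $\varepsilon$, such that $\mathcal E_N(R)\ge\alpha_N^{\sigma+\varepsilon}$ for all large $N$.*

*Proof.* If $\sigma=0$, part (i) follows from the uniform boundedness of the iterates. Otherwise, apply Lemma 3.2 with $\beta$ close to $\beta_*$ and $\bar q$ close to $q$. Part (ii) follows from Lemmas 3.6 and 3.4 with $\sigma<\sigma'<\sigma+\varepsilon$. ∎

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $|b|<1$. Then $\mathcal E_N(R)\asymp\alpha_N^{(1+b)/4}$ for every $R\ge8M_1$.*

*Proof.* We use the notation of Lemma 3.1. Fix an integer $m>(1+b)/(1-b)$ and a large constant $\Lambda$. Put

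$$\ell_0=\Lambda\alpha^{(1+b)/4},\qquad\Phi(\ell)=K(2-\ell/\ell_0)^m,$$

and define $\ell_*\in(\ell_0,2\ell_0)$ by $\Phi(\ell_*)=\ell_0$. By the choice of $m$, $\alpha^{1/2}=o(2\ell_0-\ell_*)$.

We show that $D_k\le\Phi$ on $[0,\ell_*]$ and $r_k\le K_3\alpha^{1/2}$ for $j\le k\le N$, where $K_3$ is a large constant depending on $\Lambda$. For $k=j$, this follows from (1) and (2).

Suppose it holds at $k-1$. Then (3) gives $h_k\le4\ell_0$, so $h_k^2/\sqrt{e_k}=O(\alpha^{1/2})$. Hence

$$r_k\le(1-\eta_0)r_{k-1}+K\alpha+h_k^2/\sqrt{e_k}\le K_3\alpha^{1/2}.$$

For $\ell\le\ell_0$ we have $D_k(\ell)\le K\le\Phi(\ell)$. For $\ell\in[\ell_0,\ell_*]$, put $t=2-\ell/\ell_0$ and $\Delta=t\ell_0/(2m)$. Both $\bar r_k$ and $\tilde\rho_kh_k$ are $O(\alpha^{1/2})=o(\Delta)$.

**Case 1.** $h_k\ge\ell+\Delta/2$. Since $h_k^2\le e_k$, the last term subtracted in (4) is at least $\rho t\ell_0^4/(8me_k)$. This exceeds $3K^2t\alpha$ for large $\Lambda$. Since $K\alpha\le\Phi(\ell)\le Kt$, we also have $(\Phi(\ell)+K\alpha)^2\le\Phi(\ell)^2+3K^2t\alpha$. So $D_k(\ell)\le\Phi(\ell)$.

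**Case 2.** $h_k<\ell+\Delta/2$. Then (5) with $\ell_\pm=\ell\pm\Delta$ gives

$$D_k(\ell)\le\tfrac12\big(1+\tfrac1{2m}\big)^m\Phi(\ell)+O(\alpha^{1/2})\le0.83\,\Phi(\ell)+o(\ell_0)\le\Phi(\ell).$$

By (3), $\operatorname{res}(x^{N+1})\le4\ell_0$. This proves the upper bound.

For the lower bound, take $H_0=H_1=C=\mathbb R$, $Q=(-\infty,0]$, $f\equiv x^0=x^1=R$ and $Fx=\kappa x$, where

$$\kappa^4=\frac{\min_{k\le N}\alpha_ke_k}{128R^2}\asymp\alpha_N^{1+b}.$$

Suppose $k\le N$ and $x^k\in[R/2,R+M_1]$. Then $0<w^k\le2R$ and $0\le w^k-y^k\le16\kappa^4R^3/e_k\le\alpha_kR/8$. By Step 4, $x^{k+1}$ lies in the same interval. Therefore $\operatorname{res}(x^N)\ge\kappa R/2$. ∎

**Remark 3.1.** If $\inf_k\alpha_ke_k>0$, a single $\kappa>0$ works for all $N$ in the last example, and the iterates stay away from $\Omega$. The convergence statement [6, Theorem 3.1] allows arbitrary $e_k>0$, so it needs an additional restriction.

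**Example 3.1.** Take $\alpha_k=1/(k+51)$ and $\rho=0.1$, as in the first experiment of [6], which uses $e_k=5$ and $\eta=0.54$. Table 1 lists the consequences of Theorems 3.1–3.3. They hold for every inertial rule satisfying (A3).

**Table 1.** *Exact exponent of $1/N$ in the worst-case residual*

| | $\eta_k=0.54$ | $\eta_k=1-\frac12\alpha_k^{0.06}$ | $\eta_k=1$ |
|---|---|---|---|
| $e_k=5$ | $0.25$ | $0.25$ | $0.25$ |
| $e_k=\alpha_k^{0.9}$ | $0.475$ | $0.475$ | $0.475$ |
| $e_k=\alpha_k^{1.1}$ | no rate | $0.19$ | $57/140\approx0.407$ |

## 4. Conclusion

Under Assumption 3.1 with $1<b<2$, any fixed under-relaxation of the projection turns a method with a polynomial last-iterate rate into one with no uniform rate (Theorem 3.1). If $1-\eta_k\asymp\alpha_k^c$, a polynomial rate returns exactly when $c>(b-1)/2$, with exponent $(\sigma)$ (Theorem 3.2). Choosing $|b|<1$ also removes the difficulty (Theorem 3.3). Inertial terms of size $O(\alpha_k)$ change none of these exponents.

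The examples for $b>1$ depend on $N$, and their dimension grows with $N$. They do not contradict strong convergence on a fixed problem, and the best iterate still has residual $O(\alpha_N^{1/2})$ by Lemma 3.1. We have not settled the boundary case $b=1$ or the subpolynomial factors in Theorem 3.2.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] G. López, V. Martín-Márquez, F. Wang, and H. K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, Art. no. 085004, 2012.

[4] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

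[5] S. Kesornprom, N. Pholasa, and P. Cholamjiak, "On the convergence analysis of the gradient-CQ algorithms for the split feasibility problem," *Numerical Algorithms*, vol. 84, pp. 997–1017, 2020.

[6] N. T. Pham and T. T. L. Vu, "A self-adaptive iterative method for approximating the solution of the split feasibility problem in Hilbert spaces," *TNU Journal of Science and Technology*, vol. 230, no. 6, pp. 123–131, doi:10.34238/tnu-jst.11256.

[7] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[8] A. Cegielski, S. Reich, and R. Zalas, "Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators," arXiv:1812.07450.

[9] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang, "New results on the Polyak stepsize: Tight convergence analysis and universal function classes," arXiv:2512.06231.

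[10] D. Oikonomou and N. Loizou, "Safeguarded stochastic Polyak step sizes for non-smooth optimization: Robust performance without small (sub)gradients," arXiv:2512.02342.

[11] M. Zamani and F. Glineur, "Exact convergence rate of the subgradient method by using Polyak step size," arXiv:2407.15195.

[12] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
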